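\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title{Accumulated Loss under Independence:\\ Semiparametric Bounds without Identical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shortfall that is not cleared in one period is often carried into the next. We bound the expected backlog when demands are independent, their mean $\mu$ and variance $\sigma^2$ are known, and their distributions may change arbitrarily from period to period. If capacity exceeds mean demand by $\delta\ge0$, the discounted average backlog with discount factor $\gamma$ is at most $\sigma^2/(\delta+\sqrt{\delta^2+2\gamma(1-\gamma)\sigma^2})$. In continuous time, Brownian motion is the exact worst case among all processes with independent increments and these two moments. If $\delta=0$, it is also the worst case for total backlog over every finite horizon. The discounted bound fails if $\delta<0$, and it fails if independence is replaced by conditional moment constraints. It also has no fixed-date version when $\delta>0$: the largest expected backlog in period $N$ is $\frac{\sigma^2}{4\delta}\ln N+O(1)$. Under explicit parameter restrictions, the results give an exact minimax capacity rule and show that Black--Scholes is the worst case for a lookback put with exponential maturity.
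\end{abstract}

\section{Introduction}

Two classical inequalities turn a mean and a variance into a bound on expected loss. Scarf (1958) bounds the shortfall $\E(X-q)^+$ in one period, and Lo (1987) uses such bounds to price options. Kingman (1962) bounds the steady-state mean of the backlog
\begin{equation}\label{E:Lindley}
W_0=0,\qquad W_n=(W_{n-1}+X_n-q)^+
\end{equation}
by $\sigma^2/(2\delta)$, where $\delta=q-\mu>0$ and the $X_n$ are independent and identically distributed (iid). The same recursion describes waiting times in a queue, unfilled orders at a plant, and the drawdown of a portfolio.

Li and Prokhorov (2024) ask what independence adds to two known moments, for identical and for non-identical distributions. They explain why the usual duality method cannot impose independence. They also exhibit two-point distributions whose sum has an expected loss about $7.5\%$ above the normal value for arbitrarily many terms. The normal model is therefore unsafe for a loss incurred at one date. Their extreme distribution is tuned to that date, however, whereas a firm pays for its backlog at every date. This raises the question we study: can independent demands beat the normal model when losses accumulate over time, if nature may choose a new distribution in each period?

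Existing tools do not settle this question. With identical distributions one can use the identities of Spitzer (1956) and the prophet inequality of Klass (1989), and the literature on extremal queues also assumes identical distributions (see, e.g., Chen and Whitt, 2020). Martingale inequalities (Dubins and Schwarz, 1988; Hajek, 2009) allow the distributions to vary but do not use independence. Choi and Klass (1997) compare the maximum of non-identical independent sums with the final sum, which can itself exceed the normal benchmark. Van Eekelen et al.\ (2019) obtain sharp bounds after replacing the variance by the mean absolute deviation and the range. There a single distribution is worst for every convex loss, which is not so under a variance constraint.

We show that the normal model is the worst case for two standard criteria. The first result concerns discounting. For independent $X_n$ with mean $\mu\le q$ and variance $\sigma^2$, Theorem~\ref{T:Disc} gives
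\begin{equation}\label{E:Main}
(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\E W_n\le\frac{\sigma^2}{\delta+\sqrt{\delta^2+2\gamma(1-\gamma)\sigma^2}},\qquad 0<\gamma<1 .
\end{equation}
Brownian motion attains the continuous-time version, so the optimization over all processes with independent increments is solved exactly. The second result concerns a finite horizon with capacity equal to mean demand. For arbitrary variances $\sigma_n^2$, Theorem~\ref{T:Total} gives
\begin{equation}\label{E:Total}
\sum_{n=1}^N\sigma_n^2\,\E W_{n-1}\le\frac23\sqrt{\frac2\pi}\,\Big(\sum_{n=1}^N\sigma_n^2\Big)^{3/2},
\end{equation}
and the constant is best possible. Neither result needs bounded demands or higher moments.

The proofs do not search for an extreme distribution. They follow one linear combination of the expected excess over a threshold and its integral, for all thresholds at once. Adding an independent variable averages this function over thresholds and raises it by at most a multiple of the variance. The remaining work is to control negative thresholds, which for a finite horizon requires an induction over all earlier horizons.

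Averaging over dates is essential when $\delta>0$. Theorem~\ref{T:Date} shows that the largest value of $\E W_N$ is $\frac{\sigma^2}{4\delta}\ln N+O(1)$, so Kingman's bound can fail at a given date by an unbounded factor. When $\delta=0$, we do not find the sharp fixed-date constant. For equal variances we reduce it asymptotically from $1$ to $\sqrt\pi/2\approx0.886$, against the normal value $\sqrt{2/\pi}\approx0.798$.

Section~\ref{S:Bench} collects the benchmarks. Sections~\ref{S:Disc} and~\ref{S:Finite} treat discounted and finite-horizon losses. Section~\ref{S:App} turns to inventory management and option pricing, and Section~\ref{S:Concl} lists what remains open.

\section{Benchmark Results}\label{S:Bench}

Unless stated otherwise, $X_1,X_2,\ldots$ are independent, with $\E X_n=\mu$ and $Var(X_n)=\sigma^2>0$. We call $\delta=q-\mu$ the \emph{margin}. When the parameters depend on the period, we write $\mu_n,\sigma_n,q_n,\delta_n$. Define
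\[
Y_n=\mu_n-X_n,\qquad \xi_n=\sum_{i=1}^n(\delta_i+Y_i),\qquad M_n=\max_{0\le k\le n}\xi_k ,
\]
with $\xi_0=0$. Solving (\ref{E:Lindley}) gives $W_n=M_n-\xi_n$, so that $M_n$ is the cumulative unused capacity and
\begin{equation}\label{E:WM}
\E W_n=\E M_n-(\delta_1+\dots+\delta_n).
\end{equation}
We denote the left side of (\ref{E:Main}) by $Z_\gamma$ and a standard normal variable by $\mathcal N$.

\subsection{Simple Aggregate Results}

Kingman's device of squaring the recursion gives the first benchmark.

\begin{lemma}[Aggregate Bounds]\label{L:Agg}
Let $\delta\ge0$. In place of independence, assume only that $Y_n$ has conditional mean zero given the past. Then
\[
Z_\gamma\le\frac{\sigma^2}{\delta+\sqrt{\delta^2+(1-\gamma)\sigma^2}}\qquad\text{and}\qquad \E W_N\le\sigma\sqrt N .
\]
\end{lemma}

\begin{proof}
We have $W_n^2+2\delta W_n\le(W_{n-1}-Y_n)^2$, and hence $\E W_n^2+2\delta\,\E W_n\le\E W_{n-1}^2+\sigma^2$. This gives $\E W_N^2\le N\sigma^2$. Summing with weights $(1-\gamma)\gamma^{n-1}$ and applying Jensen's inequality gives $(1-\gamma)Z_\gamma^2+2\delta Z_\gamma\le\sigma^2$.
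\end{proof}

\subsection{Identical Distributions}

For iid demands, the backlog at an independent geometric time on $\{0,1,\ldots\}$ is a geometric sum of iid ladder heights. Its second moment is then at least twice its squared mean, and this improves the use of Jensen's inequality above by a factor of two. If in addition $\delta=0$, Klass (1989) proves $\E M_n\le(2-1/n)\E\xi_n^+$. Together with Spitzer's formula $\E M_n-\E M_{n-1}=\E\xi_n^+/n$, this shows that $\E W_n/\sqrt n$ increases to $\sigma\sqrt{2/\pi}$.

We therefore claim no novelty for the iid case. Both arguments use the fact that the process restarts with the same law at a new maximum, and this is lost when distributions change over time.

\subsection{Dynamic Programming and Independence}\label{SS:DP}

The standard way to allow changing distributions is robust dynamic programming, in which nature observes the state before choosing the next distribution (Iyengar, 2005). That relaxation cannot give (\ref{E:Main}), as a discrete form of Az\'ema's martingale (see \'Emery, 1989) shows.

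Let $\delta=0$ and $\sigma=1$. At backlog zero, let $X_n-q=\pm1$ with equal probabilities. At backlog $w>0$, let $X_n-q$ equal $-w$ with probability $1/(1+w^2)$ and $1/w$ otherwise. The conditional mean of $X_n-q$ is always $0$ and its conditional variance is always $1$. Between visits to zero, the backlog climbs through the levels
\begin{equation}\label{E:wj}
w_1=1,\qquad w_{j+1}=w_j+1/w_j ,
\end{equation}
reaching $w_j$ with probability $1/(2w_j)$. Let $U=\sum_{n\ge0}\gamma^n\Pr(W_n=0)$. Conditioning on the last visit to zero gives
\[
\frac1{1-\gamma}=U\Big(1+\sum_{j\ge1}\frac{\gamma^j}{2w_j}\Big),\qquad Z_\gamma=\frac U2 .
\]
Since $w_j\sim\sqrt{2j}$, we obtain $Z_\gamma\sim\sqrt{2/(\pi(1-\gamma))}$ as $\gamma\to1$. This exceeds the right side of (\ref{E:Main}) by the factor $2/\sqrt\pi\approx1.13$.

\section{Discounted Loss}\label{S:Disc}

\subsection{An Invariant Inequality}

For a square-integrable $B\ge0$ and a real threshold $w$, define
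\[
\Lambda_B(w)=\E(B-w)^+,\qquad \Omega_B(w)=\int_0^w\Lambda_B(x)\,dx=\tfrac12\E\big[B^2-((B-w)^+)^2\big].
\]

\begin{lemma}[One Step]\label{L:Step}
(a) Let $Y$ be independent of $B$, with mean zero and variance $\sigma^2$, and let $B'=(B+Y)^+$. For $w\ge0$,
\[
\Lambda_{B'}(w)=\E\Lambda_B(w-Y),\qquad \Omega_{B'}(w)\le\E\Omega_B(w-Y)+\sigma^2/2 .
\]
(b) For $y\ge0$, it holds that $\Lambda_B(-y)=\E B+y$ and $\Omega_B(-y)=-y\,\E B-y^2/2$.
\end{lemma}

\begin{proof}
For (a), use $(B'-w)^+=(B-(w-Y))^+$ and $\E(B')^2\le\E B^2+\sigma^2$, and condition on $Y$. For (b), use $(B+y)^+=B+y$.
\end{proof}

Fix $\theta>0$ and put $K_B=\Lambda_B+\theta\Omega_B$. We call $B$ \emph{admissible} if $K_B(w)\le1/\theta$ for every real $w$. Taking $w=0$ shows that an admissible variable has mean at most $1/\theta$. An exponential variable with rate $\theta$ has $K_B(w)=1/\theta$ for all $w\ge0$.

\begin{lemma}[Negative Thresholds]\label{L:Neg}
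If $K_B(w)\le1/\theta$ for all $w\ge0$, then $B$ is admissible.
\end{lemma}

\begin{proof}
Let $m=\E B\in[0,1/\theta]$. By Lemma~\ref{L:Step}(b), for $y\ge0$,
\[
K_B(-y)=m+y(1-\theta m)-\frac{\theta y^2}2\le m+\frac{(1-\theta m)^2}{2\theta}=\frac{1+\theta^2m^2}{2\theta}\le\frac1\theta .\qedhere
\]
\end{proof}

\begin{proposition}[Invariance]\label{P:Inv}
Let $B,Y,I,E$ be independent. Suppose that $B$ is admissible, $Y$ has mean zero and variance $\sigma^2$, $I$ is Bernoulli with mean $\gamma\in[0,1]$, and $E$ is exponential with mean one. If $\delta\ge0$ and
\begin{equation}\label{E:Cond}
\gamma\big(1+\theta^2\sigma^2/2\big)+\theta\delta\le1,
\end{equation}
then $B''=\delta E+I(B+Y)^+$ is admissible.
\end{proposition}

\begin{proof}
Let $C=I(B+Y)^+$. The zero variable has $K=0$ on $[0,\infty)$. By Lemma~\ref{L:Step}(a) and (\ref{E:Cond}), for $w\ge0$,
\begin{equation}\label{E:KC}
K_C(w)\le\gamma\big(\E K_B(w-Y)+\theta\sigma^2/2\big)\le\gamma\big(1/\theta+\theta\sigma^2/2\big)\le1/\theta-\delta .
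\end{equation}
In particular, $m=\E C$ satisfies $m+\delta\le1/\theta$. If $\delta=0$, Lemma~\ref{L:Neg} finishes the proof.

Suppose $\delta>0$. Since $\E(B'')^2=\E C^2+2\delta(m+\delta)$,
\[
K_{B''}(w)=\E\big[K_C(w-\delta E)+\theta\delta(m+\delta)\big].
\]
Fix $w\ge0$. On the event $\delta E\le w$, the bracket is at most $(1/\theta-\delta)+\delta$ by (\ref{E:KC}). Given $\delta E>w$, the variable $w-\delta E$ is distributed as $-\delta E$. The conditional mean of the bracket is then $K_{B''}(0)=m+\delta\le1/\theta$. Thus $K_{B''}\le1/\theta$ on $[0,\infty)$, and Lemma~\ref{L:Neg} applies.
\end{proof}

\subsection{Equal Mean and Variance}

\begin{theorem}[Discounted Loss]\label{T:Disc}
Let $X_1,X_2,\ldots$ be independent, not necessarily identically distributed, with mean $\mu$ and variance $\sigma^2$. If $\delta=q-\mu\ge0$ and $0<\gamma<1$, then
\[
Z_\gamma\le\frac{\sigma^2}{\delta+\sqrt{\delta^2+2\gamma(1-\gamma)\sigma^2}} .
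\]
\end{theorem}

\begin{proof}
Choose $\theta>0$ to make (\ref{E:Cond}) an equality, that is,
\[
\frac1\theta=\frac{\delta+\sqrt{\delta^2+2\gamma(1-\gamma)\sigma^2}}{2(1-\gamma)} .
\]
Take Bernoulli variables $I_n$ with mean $\gamma$ and unit exponential variables $E_n$, independent of each other and of the demands. Let $T$ be the number of ones before the first zero in $I_1,I_2,\ldots$, so that $\Pr(T\ge n)=\gamma^n$. For fixed $N$, define
\[
B_N=\delta E_N,\qquad B_{n-1}=\delta E_{n-1}+I_n(B_n+Y_n)^+,\quad n=N,\ldots,1 .
\]
The zero variable is admissible, so Proposition~\ref{P:Inv} with $\gamma=0$ shows that $B_N$ is admissible. Each $B_n$ is independent of $(Y_n,I_n,E_{n-1})$. By backward induction $B_0$ is admissible, and $\E B_0\le1/\theta$.

The variable $B_0$ is a convex function of $(E_0,\ldots,E_N)$. If every $E_n$ is replaced by $1$, the variables $b_n=B_n-\delta$ satisfy $b_N=0$ and $b_{n-1}=I_n(b_n+\delta+Y_n)^+$, whence $b_0=M_{T\wedge N}$. Jensen's inequality gives $\delta+\E M_{T\wedge N}\le1/\theta$. Letting $N\to\infty$,
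\begin{equation}\label{E:MT}
\E M_T\le1/\theta-\delta .
\end{equation}
Finally, $\E W_T=\gamma Z_\gamma$ and $\E T=\gamma/(1-\gamma)$. By (\ref{E:WM}),
\[
\gamma Z_\gamma\le\frac1\theta-\frac{\delta}{1-\gamma}=\frac{\gamma\sigma^2}{\delta+\sqrt{\delta^2+2\gamma(1-\gamma)\sigma^2}} .\qedhere
\]
\end{proof}

In continuous time, let $\mathcal X$ be the set of right-continuous processes $X(t)$ with left limits and independent increments such that $X(0)=0$, $\E X(t)=\mu t$, and $Var(X(t))=\sigma^2t$. The increments need not be stationary. Put $\xi(t)=qt-X(t)$, $M(t)=\sup_{s\le t}\xi(s)$, and $W(t)=M(t)-\xi(t)$.

\begin{corollary}[Extreme Process]\label{C:Cont}
If $\delta\ge0$ and $r>0$, then
\begin{equation}\label{E:Cont}
\max_{X\in\mathcal X}\ r\int_0^\infty e^{-rt}\,\E W(t)\,dt=F(r)\equiv\frac{\sqrt{\delta^2+2r\sigma^2}-\delta}{2r},
\end{equation}
and Brownian motion with drift $\mu$ and variance rate $\sigma^2$ attains the maximum.
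\end{corollary}

\begin{proof}
Let $e_r$ be an independent exponential time with rate $r$. The objective equals $\E M(e_r)-\delta/r$. Let $\theta>0$ solve $\sigma^2\theta^2/2+\delta\theta=r$, so that $F(r)=1/\theta-\delta/r$.

Apply (\ref{E:MT}) on the grid of mesh $h=2^{-j}$, with margin $\delta h$, variance $\sigma^2h$, discount factor $e^{-rh}$, and $T=\lfloor e_r/h\rfloor$. The right side tends to $1/\theta$. The grid maxima increase to $M(e_r)$ almost surely, because the paths are right-continuous and $e_r$ is almost surely a continuity point. Thus $\E M(e_r)\le1/\theta$. For Brownian motion, $M(e_r)$ is exponential with rate $\theta$, whatever the sign of $\delta$ (Harrison, 1985, Chapter~3).
\end{proof}

\begin{remark}\label{R:Normal}
In discrete time, iid normal demands come within $\sigma\big(\sqrt{2/\pi}+\sqrt{(1-\gamma)/(2\gamma)}\big)$ of the bound in Theorem~\ref{T:Disc}, for every $\delta\ge0$. To see this, let $f(t)=\E(\sigma\mathcal N/\sqrt t-\delta)^+$, which is decreasing. Spitzer's formula gives $\E W_n=\sum_{k\le n}f(k)$ for normal demands and $\E W(t)=\int_0^tf$ for Brownian motion. Since $\int_0^1f\le\sigma\sqrt{2/\pi}$, we have $\E W_{\lceil t\rceil}\ge\E W(t)-\sigma\sqrt{2/\pi}$. Hence $Z_\gamma\ge F(-\ln\gamma)-\sigma\sqrt{2/\pi}$. The bound in Theorem~\ref{T:Disc} equals $F(\gamma(1-\gamma))$. The claim follows from $-\ln\gamma\le(1-\gamma)/\gamma$ and $0\le-F'(r)\le\sigma(2r)^{-3/2}$.
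\end{remark}

\subsection{Extensions}

The argument allows the means, variances, and discount factors to change over time, and it also bounds higher moments.

\begin{proposition}[Unequal Means and Variances]\label{P:Unequal}
Let the $X_n$ be independent, with margins $\delta_n\ge0$, and put $\delta_0=0$. Let $T$ be independent of the demands, with $\Pr(T\ge n)=\gamma_1\cdots\gamma_n$ and $\gamma_n\in[0,1]$. If $\theta>0$ satisfies
\[
\gamma_n\big(1+\theta^2\sigma_n^2/2\big)+\theta\delta_{n-1}\le1\qquad\text{for all }n\ge1,
\]
then $\E M_T^p\le\Gamma(1+p)\,\theta^{-p}$ for $1\le p\le2$, where $M_\infty=\sup_nM_n$.
\end{proposition}

\begin{proof}
Set $B_N=\delta_NE_N$ and $B_{n-1}=\delta_{n-1}E_{n-1}+I_n(B_n+Y_n)^+$, where $\E I_n=\gamma_n$. As before, $B_0$ is admissible and $\E M_{T\wedge N}^p\le\E B_0^p$. This settles $p=1$.

Admissibility reads $\Omega_{B_0}'+\theta\Omega_{B_0}\le1/\theta$, with $\Omega_{B_0}(0)=0$. Integrating gives
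\[
\Omega_{B_0}(w)\le(1-e^{-\theta w})/\theta^2=\Omega_{E/\theta}(w),\qquad w\ge0 .
\]
Letting $w\to\infty$ settles $p=2$. For $1<p<2$, a change of variable shows that $\int_0^\infty w^{p-3}[x^2-((x-w)^+)^2]\,dw$ is a positive finite constant times $x^p$. Integrating the last display against $w^{p-3}$ therefore gives $\E B_0^p\le\E(E/\theta)^p$. Now let $N\to\infty$.
\end{proof}

\section{Finite-Horizon Loss}\label{S:Finite}

\subsection{Zero Margin}

Here $q_n=\mu_n$ and the variances $\sigma_n^2>0$ are arbitrary. We measure time by accumulated variance, $t_n=\sigma_1^2+\dots+\sigma_n^2$, with $t_0=0$. We write $*$ for convolution on $[0,\infty)$ and define
\[
\varphi_y(s)=\frac{e^{-y^2/(2s)}}{\sqrt{2\pi s}},\qquad \rho_y(s)=\frac ys\,\varphi_y(s),\qquad g(u)=\int_0^u\varphi_0(s)\,ds=\sqrt{\frac{2u}\pi}.
\]
The function $g$ is the expected backlog under standard Brownian motion. For $y>0$, $\rho_y$ is the density of its first passage time to $y$. The Laplace transforms of $\rho_y$ and $\varphi_y$ are $e^{-y\sqrt{2\lambda}}$ and $e^{-y\sqrt{2\lambda}}/\sqrt{2\lambda}$. With the reflection principle, they give
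\begin{equation}\label{E:Ids}
\rho_y*\varphi_0=\varphi_y,\qquad \int_0^\infty(\varphi_0-\varphi_y)\,ds=y,\qquad(\varphi_y*\varphi_0)(s)=\Pr(\sqrt s\,\mathcal N>y).
\end{equation}
The last identity also holds at $y=0$, so $\varphi_0*\varphi_0=1/2$ and $(\varphi_0*g)(u)=u/2$.

The next lemma takes the place of Lemma~\ref{L:Neg}. An inequality that holds at all horizons must hold with a quadratic gain wherever $m$ lies below $g$.

\begin{lemma}[Earlier Horizons]\label{L:Horizon}
Let $m\ge0$ be nondecreasing, and suppose that $(\varphi_0*m)(u)\le u/2$ for all $u\ge0$. Then, for all $u,y\ge0$,
\[
(\varphi_0*m)(u)+y\big(g(u)-m(u)\big)-y^2/2\le u/2 .
\]
\end{lemma}

\begin{proof}
Let $y>0$ and $D=\varphi_0*(g-m)$. By assumption $D\ge0$, so $\rho_y*D\ge0$ and
\[
D(u)\ge D(u)-(\rho_y*D)(u)=\big((\varphi_0-\varphi_y)*(g-m)\big)(u).
\]
The kernel $\varphi_0-\varphi_y$ is nonnegative and has integral $y$. Since $m$ is nonnegative and nondecreasing, $((\varphi_0-\varphi_y)*m)(u)\le y\,m(u)$. By the third and then the second identity in (\ref{E:Ids}),
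\[
\big((\varphi_0-\varphi_y)*g\big)(u)=\int_0^y\!\int_0^u\varphi_x(s)\,ds\,dx\ge\int_0^y(g(u)-x)\,dx=y\,g(u)-y^2/2 .
\]
Hence $D(u)\ge y(g(u)-m(u))-y^2/2$, which is the claim.
\end{proof}

\begin{theorem}[Total Loss]\label{T:Total}
Let $X_1,\ldots,X_N$ be independent, with $q_n=\mu_n$ and variances $\sigma_n^2>0$. Put $m(t)=\E W_n$, where $n\le N$ is the largest index with $t_n\le t$. For every $\tau>0$,
\begin{equation}\label{E:Half}
\int_0^\tau\frac{m(t)}{\sqrt{2\pi(\tau-t)}}\,dt\le\frac\tau2
\qquad\text{and}\qquad
\int_0^\tau m(t)\,dt\le\int_0^\tau\sqrt{\frac{2t}\pi}\,dt .
\end{equation}
In particular (\ref{E:Total}) holds, and its constant cannot be reduced.
\end{theorem}

\begin{proof}
For $0\le k\le N$ and $t\ge t_k$, let
\[
B_k(t)=\max\{\xi_n-\xi_k:\ k\le n\le N,\ t_n\le t\}.
\]
For real $w$ and $\tau\ge t_k$, define
\[
K_k(w,\tau)=\int_{t_k}^\tau\varphi_0(\tau-t)\,\Lambda_{B_k(t)}(w)\,dt+\Omega_{B_k(\tau)}(w).
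\]
We prove by backward induction on $k$ that
\begin{equation}\label{E:Ind}
K_k(w,\tau)\le(\tau-t_k)/2\qquad\text{for all real }w\text{ and all }\tau\ge t_k .
\end{equation}

For each $k$, it suffices to prove (\ref{E:Ind}) for $w\ge0$. Indeed, the case $w=0$ says that $m_k(s)=\E B_k(t_k+s)$ satisfies the hypothesis of Lemma~\ref{L:Horizon}. With $u=\tau-t_k$ and $y\ge0$, Lemmas~\ref{L:Step}(b) and~\ref{L:Horizon} then give
\[
K_k(-y,\tau)=(\varphi_0*m_k)(u)+y\,g(u)-y\,m_k(u)-y^2/2\le u/2 .
\]

Now let $w\ge0$. Since $B_N\equiv0$, we have $K_N(w,\tau)=0$. Assume (\ref{E:Ind}) for some $k\ge1$. For $t_{k-1}\le t<t_k$ we have $B_{k-1}(t)=0$, so $K_{k-1}(w,\tau)=0$ when $\tau<t_k$. For $t\ge t_k$ we have $B_{k-1}(t)=(B_k(t)+Y_k)^+$, where $Y_k$ is independent of $B_k(t)$. For $\tau\ge t_k$, Lemma~\ref{L:Step}(a) gives
\[
K_{k-1}(w,\tau)\le\E K_k(w-Y_k,\tau)+\frac{\sigma_k^2}2\le\frac{\tau-t_k}2+\frac{\sigma_k^2}2=\frac{\tau-t_{k-1}}2 .
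\]
This completes the induction.

By (\ref{E:WM}), the case $k=w=0$ is the first inequality in (\ref{E:Half}), namely $\varphi_0*m\le\varphi_0*g$. Convolving with $2\varphi_0$ gives the second, and $\tau=t_N$ gives (\ref{E:Total}). For iid normal demands, $\E W_n\sim\sigma\sqrt{2n/\pi}$, so the ratio of the two sides of (\ref{E:Total}) tends to one.
\end{proof}

Passing to dyadic grids as in Corollary~\ref{C:Cont}, we conclude that when $\delta=0$, Brownian motion maximizes $\int_0^\tau\E W(t)\,dt$ over $\mathcal X$ for every $\tau>0$.

\subsection{Loss at a Fixed Date}

With a positive margin, nature can aim the demands of all periods at one date. The upper bound below reweights the increments, as in H\'ajek and R\'enyi (1955).

\begin{theorem}[Fixed Date, Positive Margin]\label{T:Date}
Let $X_1,\ldots,X_N$ be independent, with margins $\delta_n>0$ and variances $\sigma_n^2$. Then
\begin{equation}\label{E:Harm}
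\E W_N\le\sum_{n=1}^N\frac{\sigma_n^2}{4(\delta_n+\dots+\delta_N)} .
\end{equation}
If $\delta_n=\delta$ and $\sigma_n=\sigma$ for all $n$, and $H_N=\sum_{k\le N}1/k$, then
\[
\frac{\sigma^2}{4\delta}\Big(H_N-\frac{\pi^2\sigma^2}{6\delta^2}\Big)\le\sup\E W_N\le\frac{\sigma^2}{4\delta}H_N ,
\]
where the supremum is over all independent demands with these moments.
\end{theorem}

\begin{proof}
Reverse time by setting $V_k=-Y_{N+1-k}$, $d_k=\delta_{N+1-k}$, $s_k=\sigma_{N+1-k}$, and $c_k=d_1+\dots+d_k$. Then $W_N=\max_{0\le k\le N}(V_1+\dots+V_k-c_k)$. Define
\[
Q_{N+1}=0,\qquad Q_i=(Q_{i+1}+V_i/c_i)^+=\max_{i-1\le k\le N}\ \sum_{j=i}^kV_j/c_j .
\]
By independence, $\E Q_i^2\le\sum_{j\ge i}s_j^2/c_j^2$. For every $k$,
\[
\sum_{j=1}^kV_j-c_k=\sum_{i=1}^kd_i\Big(\sum_{j=i}^k\frac{V_j}{c_j}-1\Big)\le\sum_{i=1}^Nd_i(Q_i-1)^+\le\frac14\sum_{i=1}^Nd_iQ_i^2 .
\]
Taking the maximum over $k$ and then expectations gives $\E W_N\le\sum_js_j^2/(4c_j)$, which is (\ref{E:Harm}).

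For the lower bound, let $V_k=2c_k$ with probability $p_k=s_k^2/(s_k^2+4c_k^2)$, and let $V_k=-s_k^2/(2c_k)$ otherwise. This variable has mean zero and variance $s_k^2$. Let $J$ be the last index with $V_J>0$, or $J=0$ if there is none. Then
\[
\E\big[V_k\mathbb I_{\{J\ge k\}}\big]=2c_kp_k\prod_{j>k}(1-p_j),\qquad \E c_J\le\sum_kc_kp_k .
\]
Since $W_N\ge V_1+\dots+V_J-c_J$ and $c_kp_k=(1-p_k)s_k^2/(4c_k)$,
\[
\E W_N\ge\sum_kc_kp_k\Big(1-2\sum_{j>k}p_j\Big)\ge\sum_k\frac{s_k^2}{4c_k}\Big(1-2\sum_{j\ge k}p_j\Big).
\]
With equal parameters, $c_k=k\delta$ and $2\sum_{j\ge k}p_j\le\sigma^2/(\delta^2k)$. Summing over $k$ completes the proof.
\end{proof}

\begin{remark}\label{R:Sign}
The condition $\delta\ge0$ in Theorem~\ref{T:Disc} cannot be dropped. For $\delta<0$, give $Y_k$ the two-point distribution of $V_k$ above, with $c_k=k|\delta|$. The same calculation gives $\E M_N\to\infty$. By (\ref{E:WM}), $Z_\gamma-|\delta|/(1-\gamma)\to\infty$ as $\gamma\to1$. The right side of (\ref{E:Main}) exceeds $|\delta|/(1-\gamma)$ by only a bounded amount in this limit.
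\end{remark}

With zero margin, Theorem~\ref{T:Total} also improves the fixed-date benchmark for large $N$.

\begin{corollary}[Fixed Date, Zero Margin]\label{C:Date}
If the $X_n$ are independent, with mean $q$ and variance $\sigma^2$, then
\[
\E W_N\le\frac{\sqrt\pi}2\,\sigma\sqrt{N+1+\tfrac14\ln N}.
\]
\end{corollary}

\begin{proof}
Take $\sigma=1$ and let $u_n=w_{N+1-n}$ for $0\le n\le N$, with $w_j$ as in (\ref{E:wj}). Put $u_{N+1}=0$. The variables $Y_n/\sqrt{u_n}$ have variances $1/u_n=u_{n-1}-u_n$. Let $\tilde\xi_n$ and $\tilde M_n$ be their partial sums and running maxima. Summation by parts gives, for every $k\le N$,
\[
\xi_k=\sum_{j=1}^N(\sqrt{u_j}-\sqrt{u_{j+1}})\,\tilde\xi_{j\wedge k}\le\sum_{j=1}^N(\sqrt{u_j}-\sqrt{u_{j+1}})\,\tilde M_j .
\]
Apply the first inequality in (\ref{E:Half}) to the rescaled variables, with $\tau=u_0$ and $t_n=u_0-u_n$. It bounds the expectation of the right side by $\sqrt{\pi/8}\,u_0$. Finally, $w_{j+1}^2=w_j^2+2+w_j^{-2}$ and $w_2=2$. Hence $w_j^2\ge2j$ for $j\ge2$, and $u_0^2=w_{N+1}^2\le2N+2+\frac12\ln N$.
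\end{proof}

\subsection{Contrasting with Aggregate Bounds}

Theorem~\ref{T:Disc} replaces $1-\gamma$ in Lemma~\ref{L:Agg} by $2\gamma(1-\gamma)$, so it is tighter whenever $\gamma>1/2$. Table~\ref{Tab:Compare} shows that the gain is largest when the margin is thin. At zero margin the reduction tends to $1-1/\sqrt2\approx29\%$ as $\gamma\to1$. For total loss, Theorem~\ref{T:Total} is asymptotically $20\%$ below the sum of the bounds $\sigma\sqrt n$. Normal demands show that neither limiting reduction can be increased.

\begin{table}[htbp]
\centering
\caption{Bounds on $Z_\gamma$ for $\sigma=1$ and $\gamma=0.99$}\label{Tab:Compare}
\begin{tabular}{c|cccc}
Margin $\delta$ & $0$ & $0.05$ & $0.1$ & $0.2$\\ \hline
Kingman's value $\sigma^2/(2\delta)$ & $\infty$ & $10.00$ & $5.00$ & $2.50$\\
Lemma~\ref{L:Agg} & $10.00$ & $6.18$ & $4.14$ & $2.36$\\
Theorem~\ref{T:Disc} & $7.11$ & $5.02$ & $3.67$ & $2.25$
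\end{tabular}
\end{table}

\section{Applications}\label{S:App}

\subsection{Inventory Management}

A plant commits to a production rate $q$ and faces cumulative demand $X\in\mathcal X$. Per unit of time, capacity costs $c>0$ per unit and unfilled orders cost $b$ per unit. With discount rate $r>0$, the discounted average cost is
\[
C(q,X)=cq+b\,r\int_0^\infty e^{-rt}\,\E W(t)\,dt .
\]
The firm minimizes over $q$ and nature maximizes over $\mathcal X$.

\begin{corollary}[Minimax Capacity]\label{C:Cap}
If $b\ge2rc$, then Brownian demand and the capacity
\[
q^*=\mu+\sigma\,\frac{b-2rc}{\sqrt{2c(b-rc)}}
\]
form a saddle point. The value of the game is $c\mu+\sigma\sqrt{2c(b-rc)}$.
\end{corollary}

\begin{proof}
Under Brownian demand, the cost for every real $\delta$ is
\[
c(\mu+\delta)+\frac b{2r}\big(\sqrt{\delta^2+2r\sigma^2}-\delta\big).
\]
This function is convex and is minimized where $\delta/\sqrt{\delta^2+2r\sigma^2}=1-2rc/b$. Solving gives $q^*$ and the stated value. Since $q^*\ge\mu$, Corollary~\ref{C:Cont} shows that Brownian demand is a best response to $q^*$.
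\end{proof}

Thus the capacity computed from the Brownian model needs no correction for distributional ambiguity in this setting. By contrast, Scarf's single-period order generally differs from the normal one.

\subsection{Option Pricing}

In the spirit of Lo (1987), we now place the moment conditions on gross returns. Let $R_1,R_2,\ldots$ be independent and nonnegative. Put $P_0=1$, $P_n=R_1\cdots R_n$, and $\bar P_n=\max_{0\le k\le n}P_k$.

\begin{proposition}[Running Maximum of Prices]\label{P:Price}
Let $T$ be independent of the returns, with $\Pr(T\ge n)=\gamma^n$ and $0<\gamma<1$. Suppose that $\theta\ge2$ and that, for all $n$, $\E R_n\ge1$ and
\begin{equation}\label{E:Taylor}
\gamma\Big(1+\theta\,\E(R_n-1)+\frac{\theta(\theta-1)}2\,\E(R_n-1)^2\Big)\le1 .
\end{equation}
Then $\E\bar P_T\le\theta/(\theta-1)$.
\end{proposition}

\begin{proof}
Let $\eta=\theta-2$, $A=1/(\theta-1)$, and $\psi(x,k)=k(x-k)^+-\frac\eta2((x-k)^+)^2$. For a square-integrable $G\ge1$, define
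\[
m=\E(G-1),\qquad v=\tfrac12\E(G-1)^2,\qquad L_G(k)=\E\psi(G,k)+\eta v .
\]
Suppose that $L_G(k)\le A$ for all $k\ge1$. Then $m=L_G(1)\le A$, so $d=A-m\in[0,A]$. For $0<y<1$,
\[
L_G(1-y)=A-d+(\theta-1)dy-\frac{\theta y^2}2\le A-d+\frac{(\theta-1)^2d^2}{2\theta}\le A,
\]
because $(\theta-1)d\le1$. Hence $L_G(k)\le A$ for all $k>0$.

Let $R$ be one of the returns, independent of $G$. Independently of both, let $G'=\max(1,RG)$ with probability $\gamma$, and let $G'=1$ otherwise. Since $\psi$ is homogeneous of degree two and $\psi(0,k)=0$, we have $\E\psi(RG,k)\le\E R^2\,(A-\eta v)$. Writing $RG-1=R(G-1)+(R-1)$ gives
\[
\tfrac12\E(RG-1)^2=v\,\E R^2+m(\E R^2-\E R)+\tfrac12\E(R-1)^2 .
\]
Here $\E R^2\ge\E R$ and $m\le A$. Therefore, for $k\ge1$,
\[
L_{G'}(k)\le\gamma\Big(A\,\E R^2+\eta A(\E R^2-\E R)+\frac\eta2\E(R-1)^2\Big).
\]
The right side is $A$ times the left side of (\ref{E:Taylor}), so it is at most $A$. Starting from $G=1$ and using $R_N,\ldots,R_1$ in turn yields a variable distributed as $\bar P_{T\wedge N}$. Thus $\E\bar P_{T\wedge N}\le1+A$, and we let $N\to\infty$.
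\end{proof}

Consider a positive, right-continuous price process with left limits and $P(0)=1$. Under the pricing measure, suppose that its returns over disjoint intervals are independent and that
\begin{equation}\label{E:Mom}
\E P(t)=e^{\alpha t},\qquad \E P(t)^2=e^{(2\alpha+\sigma^2)t},
\end{equation}
where $\alpha\ge0$ is the risk-free rate. A newly issued floating-strike lookback put pays $\sup_{s\le\tau}P(s)-P(\tau)$. Following Carr (1998), we take the maturity $\tau$ to be an independent exponential time with rate $\lambda$.

\begin{corollary}[Lookback Price]\label{C:Look}
Suppose $\lambda>\alpha+\sigma^2$, and let $\theta>2$ solve $\alpha\theta+\sigma^2\theta(\theta-1)/2=\lambda+\alpha$. The largest price of the put over all such processes is
\[
\frac{\lambda}{\lambda+\alpha}\cdot\frac{\theta}{\theta-1}-1,
\]
and the Black--Scholes model attains it.
\end{corollary}

\begin{proof}
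With $r=\lambda+\alpha$, the price equals $(\lambda/r)\,\E\sup_{s\le e_r}P(s)-1$. Fix $\theta'\in[2,\theta)$. On a grid of mesh $h$, with $\gamma=e^{-rh}$ and $\theta'$ in place of $\theta$, (\ref{E:Mom}) shows that the left side of (\ref{E:Taylor}) is
\[
1-h\big(r-\alpha\theta'-\sigma^2\theta'(\theta'-1)/2\big)+O(h^2).
\]
This is below one for small $h$. Proposition~\ref{P:Price} and monotone convergence along dyadic grids give $\E\sup_{s\le e_r}P(s)\le\theta'/(\theta'-1)$. Let $\theta'\to\theta$. Under Black--Scholes, the logarithm of this supremum is exponential with rate $\theta$, so equality holds.
\end{proof}

For example, with a $4\%$ interest rate and $30\%$ volatility, the restriction on $\lambda$ admits any mean maturity up to $7.6$ years.

\section{Conclusion}\label{S:Concl}

With independent increments and two known moments, Brownian motion is the exact worst case for discounted backlog at any nonnegative margin, and for finite-horizon total backlog at zero margin. Identical distributions are not needed for either result.

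Two questions remain open. We do not know whether Theorem~\ref{T:Total} extends to positive margins, with the Brownian value for that margin on the right side. We also do not know whether $\E W_N\le\sigma\sqrt{2N/\pi}$ holds at zero margin for non-identical distributions. Corollary~\ref{C:Date} places the best asymptotic constant between $\sqrt{2/\pi}$ and $\sqrt\pi/2$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Carr, P. (1998). Randomization and the American put. \emph{Review of Financial Studies}, 11:597--626.

Chen, Y. and Whitt, W. (2020). Algorithms for the upper bound mean waiting time in the GI/GI/1 queue. \emph{Queueing Systems}, 94:327--356.

Choi, K.~P. and Klass, M.~J. (1997). Some best possible prophet inequalities for convex functions of sums of independent variates and unordered martingale difference sequences. \emph{Annals of Probability}, 25:803--811.

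Dubins, L.~E. and Schwarz, G. (1988). A sharp inequality for sub-martingales and stopping-times. \emph{Ast\'erisque}, 157--158:129--145.

\'Emery, M. (1989). On the Az\'ema martingales. \emph{S\'eminaire de Probabilit\'es XXIII}, 66--87.

Hajek, B. (2009). A maximal inequality for supermartingales. arXiv:0911.4444.

H\'ajek, J. and R\'enyi, A. (1955). Generalization of an inequality of Kolmogorov. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 6:281--283.

Harrison, J.~M. (1985). \emph{Brownian Motion and Stochastic Flow Systems}. Wiley.

Iyengar, G.~N. (2005). Robust dynamic programming. \emph{Mathematics of Operations Research}, 30:257--280.

Kingman, J.~F.~C. (1962). Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324.

Klass, M.~J. (1989). Maximizing $E\max_{1\le k\le n}S_k^+/ES_n^+$: A prophet inequality for sums of i.i.d.\ mean zero variates. \emph{Annals of Probability}, 17:1243--1247.

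Li, Z. and Prokhorov, A. (2024). Tail probability and expected loss revisited: Theory and applications of semiparametric bounds. arXiv:2404.02400.

Lo, A.~W. (1987). Semi-parametric upper bounds for option prices and expected payoffs. \emph{Journal of Financial Economics}, 19:373--387.

Scarf, H. (1958). A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}, 201--209. Stanford University Press.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82:323--339.

van Eekelen, W., den Hertog, D., and van Leeuwaarden, J.~S.~H. (2019). MAD dispersion measure makes extremal queue analysis simple. arXiv:1907.13019.
\par}

\end{document}
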